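# The Price of Scalar Formats: A Minimax Theory for Quantization with Linear Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantizers for neural network weights, caches and embeddings usually store one scalar code per dimension and decode with a linear map. On Gaussian data at high rate, the standard schemes of this kind exceed Shannon's distortion by a factor $\sqrt3\pi/2\approx2.72$ with fixed-length codes, and by $\pi e/6\approx1.42$ with entropy coding. A non-orthogonal decoder can turn a scalar grid into any lattice, so one may hope to remove these factors by combining a learned transform with exact closest-point rounding. We prove that this is impossible. Both constants are optimal over all linear decoders, all scalar codebooks and all encoders, uniformly in the dimension. The main tool is an inequality that replaces each rounding constraint by an independent random linear term. It also gives a lower bound for every rounding algorithm under every Hessian, and the exact distortion of dithered integer codes under a power constraint.

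## 1 Introduction

Vector quantization reaches Shannon's rate–distortion bound, but most quantizers used in machine learning have a more restricted form. A vector $w\in\mathbb R^n$ is stored as $n$ separately coded scalars $z_1,\dots,z_n$ and reconstructed as $\hat w=Vz$. This form is convenient because $\langle x,\hat w\rangle=\langle V^\top x,z\rangle$, so inner products can be computed directly on the stored scalars.

The best known guarantees for this format fall short of Shannon's bound. A random rotation followed by an optimal scalar quantizer loses a factor $\sqrt3\pi/2$ in distortion (Vargaftik et al., 2022; Zandieh et al., 2025). With entropy coding the loss is $0.255$ bit per coordinate, and this is achievable for every layer Hessian (Lifar et al., 2026).

Two freedoms remain. The matrix $V$ need not be orthogonal (Ma et al., 2024; Sun et al., 2025), and the encoder can choose the coordinates of $z$ jointly (Yang et al., 2020; Frantar et al., 2023). Together they can implement any lattice quantizer, including those whose cells are asymptotically as good as balls (Zamir and Feder, 1996). The coordinates then become dependent, and coding them separately wastes bits. We study whether the better cells can ever pay for the wasted bits. Our contributions are as follows.

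- We prove a lower bound on the average loss of every rounding algorithm, in terms of the diagonal of the inverse Hessian.
- We find the exact optimal distortion of dithered integer codes under a power constraint, in every dimension.
- We show that $\sqrt3\pi/2$ and $\pi e/6$ are the optimal high-rate constants for arbitrary scalar codebooks, with no assumption on the dimension, the encoder or the conditioning of $V$.

In particular, $0.255$ bit is exactly the high-rate minimax redundancy of the format.

**Related work.** The two constants come from the theory of scalar quantization (Panter and Dite, 1951; Gish and Pierce, 1968). Classical optimality results for transform coding assume that the transformed coordinates are quantized separately, often with an orthogonal transform (Huang and Schultheiss, 1963; Goyal et al., 2000).

Later converses also restrict the encoder. Chee et al. (2023) prove that LDLQ, which is equivalent to GPTQ, is optimal among rounding rules with linear feedback. Shevchenko et al. (2023) determine the limits of autoencoders with a linear decoder when the encoder is a linear map followed by a coordinatewise nonlinearity. Lei et al. (2025) observe that trained neural compressors do no better than scalar quantization on i.i.d. sequences, and they propose lattice quantization of the latent vector. To our knowledge, when both the encoder and $V$ are unrestricted, the best lower bound valid in all dimensions was Shannon's.

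Our proofs use several familiar ideas. Terms are replaced one at a time, as in the contraction principle of Ledoux and Talagrand (1991). Our certificates are concave parabolas, the kind of dual function that Wang et al. (2016) use to prove an extremal property of uniform noise. To handle ill-conditioned decoders we condition on a few random coordinates, as in Montanari (2008) and Raghavendra and Tan (2012).

## 2 A Minimax Framework

We view the quantization of a linear layer as a game between an adversary and a designer.

1. The adversary announces a positive definite matrix $Q$, the Hessian of the layer.
2. The designer chooses a decoder $V\in\mathbb R^{n\times n}$ and an encoder.
3. A vector $w\sim\mathcal N(0,I_n)$ is drawn and encoded as $z$.
4. The designer incurs the loss $(Vz-w)^\top Q(Vz-w)$ and pays to store each $z_j$ separately.

### 2.1 Notation and assumptions

Logarithms are natural. We write $H$ for entropy, $h$ for differential entropy and $I(\cdot\,;\cdot)$ for mutual information. The standard normal density is $\varphi$, and its entropy is $h_\varphi=\frac12\log2\pi e$.

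- A *scheme* consists of $V$ and a discrete random vector $z\in\mathbb R^n$ coupled with $w$ in any way. The encoder may therefore be randomized and computationally unbounded.
- Its *rate* is $R=\frac1n\sum_jH(z_j)$. It has *$N$ levels* if each $z_j$ takes at most $N$ values. These values are arbitrary and may depend on $j$.
- Its *distortion* is $D=\frac1n\mathbb E(Vz-w)^\top Q(Vz-w)$.
- The whole scheme may depend on a shared seed independent of $w$, such as a random rotation or a dither. Entropies and levels are then counted conditionally on the seed.

We use Shannon's bound in the following form. If a standard Gaussian vector $g\in\mathbb R^q$ can be estimated from $Y$ with mean squared error at most $q\delta$, then
$$I(g;Y)\ge\tfrac q2\log(1/\delta).\tag{1}$$

### 2.2 Problem setup

Let $D(Q,R)$ be the infimum of the distortion at rate at most $R$. The high-rate loss relative to Shannon's bound is
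$$c(Q)=\limsup_{R\to\infty}\frac{D(Q,R)}{\det(Q)^{1/n}e^{-2R}}.$$
Uniform scalar quantization in the eigenbasis of $Q$, with suitable step sizes, gives $c(Q)\le\pi e/6$. The minimax problem is to find $\sup_Qc(Q)$.

We will show that $Q=I$ is least favorable. In applications the dimension is much larger than the rate, so we ask for more and let the designer choose $n$ after seeing the rate. For $Q=I$, let $D_{\rm ent}(R)$ be the infimum of the distortion over all $n$ and all schemes of rate at most $R$. Define $D_{\rm fix}(N)$ in the same way for schemes with $N$ levels.

## 3 Results

We begin with rounding to a fixed grid, where the main inequality appears in its simplest form. We then let the decoder vary, and finally the codebooks as well.

### 3.1 Rounding to a Fixed Grid

**Theorem 1 (every rounding algorithm).** *Let $Q\succ0$ and let $U$ be uniform on $[0,1]^n$. Then*
$$\mathbb E\min_{k\in\mathbb Z^n}(k-U)^\top Q(k-U)\ \ge\ \frac1{12}\sum_{j=1}^n\frac1{(Q^{-1})_{jj}},$$
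*with equality when $Q$ is diagonal.*

The theorem follows from a lemma that underlies all our results.

**Lemma 2 (linearization).** *Let $f_1,\dots,f_m$ be periodic Lipschitz functions on $\mathbb R$. Let $U_1,\dots,U_m$ be independent, with $U_j$ uniform on a period of $f_j$. For any vectors $a_1,\dots,a_m\in\mathbb R^n$,*
$$\mathbb E\inf_{v\in\mathbb R^n}\Big[\|v\|^2+\sum_jf_j(U_j+\langle a_j,v\rangle)\Big]\ \ge\ \sum_j\mathbb E\Big[f_j(U_j)-\frac{\|a_j\|^2}4f_j'(U_j)^2\Big].$$

*Proof sketch.* The slope $f_j'(U_j+t)$ has the same law for every $t$. By a rearrangement inequality, the case most favorable to the minimizer is that all these slopes coincide, so that the function is linear. We make this replacement for one $j$ at a time. What remains is a quadratic with independent centered linear terms, and its expected minimum does not depend on the angles between the $a_j$. The full proof is in Appendix A.1. ∎

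*Proof of Theorem 1.* Let $a_j$ be the $j$th column of $Q^{-1/2}$, so that $\|a_j\|^2=(Q^{-1})_{jj}$. Take $f_j(x)=\{x\}(1-\{x\})/\|a_j\|^2$, where $\{x\}$ is the fractional part. For $v=Q^{1/2}(k-U)$ we have $U_j+\langle a_j,v\rangle=k_j$, where $f_j$ vanishes. So the rounding loss is at least the infimum in Lemma 2. The $j$th term on the right of that lemma equals $(\frac16-\frac1{12})/\|a_j\|^2$. For diagonal $Q$, coordinatewise rounding attains the bound. ∎

**Remark 3 (Sharpness).** Let $n=2$, and let $Q^{-1}$ have unit diagonal and off-diagonal entry $\rho\in[0,1)$. Integrating over the respective cells gives the following ratios of loss to lower bound.

| Rounding rule | Ratio |
|---|---|
| Coordinatewise | $1+\rho^2/(1-\rho^2)$ |
| GPTQ | $1+\rho^2/(2(1-\rho^2))$ |
| Closest point | $1+\rho^3/((1+\rho)(1-\rho^2))$ |

The first two rules pay a second-order penalty for a skewed basis. An optimal encoder recovers all of that penalty, so Theorem 1 has no slack at second order.

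The usual volume bound is $n\det(Q)^{1/n}/(2\pi e)$. It can be stronger when $Q$ is ill-conditioned, but at $Q=I$ it misses exactly the factor $\pi e/6$ in question.

### 3.2 Dithered Integer Codes: Exact Distortion

For integer codes, a natural budget is the mean square of the stored values, which measures their dynamic range. With a shared dither the problem has an exact solution.

**Theorem 4 (dithered codes).** *Let $w\in\mathbb R^n$ satisfy $\mathbb Eww^\top=I$, and let $u$ be uniform on $[0,1]^m$ and independent of $w$. Let $z\in\mathbb Z^m+u$ be produced by any encoder, with $\mathbb E\|z\|^2\le mP$. Then every fixed $V\in\mathbb R^{n\times m}$ satisfies*
$$\mathbb E\|Vz-w\|^2\ \ge\ n-m+\frac m{12P}.$$
*For $m\le n$ and $P\ge1/12$, the bound is attained by scalar rounding.*

*Proof.* Put $\kappa=1/(12P^2)$, $Q=V^\top V+\kappa I$ and $\mu=Q^{-1}V^\top w$. Completing the square gives
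$$\|Vz-w\|^2+\kappa\|z\|^2=w^\top(I-VQ^{-1}V^\top)w+(z-\mu)^\top Q(z-\mu).$$
The first term on the right has mean $n-m+\kappa\operatorname{tr}Q^{-1}$. Since $\mu-u$ is uniform modulo $\mathbb Z^m$, Theorem 1 applies to the second. The total mean is therefore at least
$$n-m+\sum_j\Big[\kappa(Q^{-1})_{jj}+\frac1{12(Q^{-1})_{jj}}\Big]\ \ge\ n-m+\frac m{6P}.$$
Subtracting $\kappa mP=m/(12P)$ proves the bound.

For equality, set $\alpha^2=P-1/12$. For $j\le m$, let $z_j$ be the point of $\mathbb Z+u_j$ nearest to $\alpha w_j$, and decode it as $\alpha z_j/P$. The rounding error is uniform and independent of $w$, so each of these coordinates has error $1-\alpha^2/P=1/(12P)$. Decode the other coordinates as zero. ∎

### 3.3 Minimax Lower Bound

We now drop both the dither and the integer grid.

**Theorem 5 (optimal constants).**
$$\lim_{R\to\infty}e^{2R}D_{\rm ent}(R)=\frac{\pi e}6,\qquad\lim_{N\to\infty}N^2D_{\rm fix}(N)=\frac{\sqrt3\,\pi}2.$$
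*Consequently, $\sup_Qc(Q)=\pi e/6$ in every dimension.*

*Proof sketch.* Scalar quantizers attain both constants, so only the lower bounds need proof. Each $z_j$ is a linear functional of the reconstruction. These functionals may be almost parallel, and they may be dominated by a few directions in which the reconstruction is poor.

We reveal a small random set of the $z_j$ and project their functionals out of the others. Suppose the rate is within a constant of Shannon's bound. Then, for a suitable size of the revealed set, the remaining functionals are reconstructed accurately and have nearly Gaussian conditional laws. Their Gram matrix also has few small eigenvalues.

Next we cut each coordinate axis into cells that are short compared with the source and long compared with the error. The positions of the source within these cells are close to independent uniform variables. We extend each local codebook periodically and apply Lemma 2, with a certificate that reproduces the cost of the best scalar encoder for that codebook. This leaves a one-dimensional calculation. The full proof is in Appendices A.2 and A.3. ∎

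**Remark 6 (Joint encoding and separate encoding).** The optimal constants are attained by $V=I$ and an encoder that looks at one coordinate at a time. On a white layer at high rate, searching over all transforms and all codewords gives no first-order improvement. Sharing a transform across many rows of a weight matrix does not help either, since that only increases $n$.

## 4 Discussion

**The limits of the model.** Theorem 5 concerns one stored scalar per dimension. Some restriction of this kind is necessary.

**Example 7.** Take any vector quantizer with finitely many codewords. Let the columns of $V$ be its codewords, and let $z$ be the indicator vector of the chosen one. Since $-(1-p)\log(1-p)\le p$, we have $\sum_jH(z_j)\le H(z)+1$. With exponentially many stored scalars, a linear decoder therefore approaches Shannon's bound.

The theorem also does not cover joint coding of several coordinates, or decoders that use data-dependent block scales. Within the model, a gain must come from anisotropy of $Q$. Indeed $D(Q,R)\ge\lambda_{\min}(Q)D(I,R)$, so
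$$\frac{\pi e}6\cdot\frac{\lambda_{\min}(Q)}{\det(Q)^{1/n}}\ \le\ c(Q)\ \le\ \frac{\pi e}6.$$
We do not determine $c(Q)$ for each individual $Q$.

**Low rates.** Theorems 1 and 4 are non-asymptotic. Theorem 5 is a high-rate statement, and the error terms in its proof decay slowly. It does not decide whether a non-orthogonal decoder can help an undithered code at one or two bits per coordinate.

## 5 Conclusion

We determined the high-rate cost of storing a Gaussian vector as separately coded scalars with a linear decoder. It is a factor $\sqrt3\pi/2$ at fixed length and $\pi e/6$ with entropy coding, even when the transform, the codebooks and the encoder are optimized together. The proof rests on a linearization inequality that applies to every encoder and every basis. The low-rate problem and the extension to products of low-dimensional vector codebooks remain open.

## A Technical proofs

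### A.1 Proof of Lemma 2

We first treat one function. Let $f$ be periodic and Lipschitz, let $U$ be uniform on a period, and put $\xi=f'(U)$. Then $\mathbb E\xi=0$. We claim that for every real function $\Psi$ on a finite set $\mathcal T\subset\mathbb R$,
$$\mathbb E\min_{t\in\mathcal T}[\Psi(t)+f(U+t)]\ \ge\ \mathbb Ef(U)+\mathbb E\min_{t\in\mathcal T}[\Psi(t)+\xi t].\tag{2}$$

Let $T$ be the smallest minimizer on the left, and let $t_0=\min\mathcal T$. Then
$$f(U+T)=f(U+t_0)+\int_{t_0}^\infty f'(U+t)\,\mathbf 1\{T>t\}\,dt.$$
Let $(\tilde\xi,\tilde T)$ be the countermonotone coupling of the laws of $\xi$ and $T$. For each $t$, the variable $f'(U+t)$ has the law of $\xi$. Its integral over an event of given probability is smallest when the event consists of its lowest quantiles. Hence
$$\mathbb E[f'(U+t)\mathbf 1\{T>t\}]\ \ge\ \mathbb E[\tilde\xi\,\mathbf 1\{\tilde T>t\}].$$
Integrate over $t$, and use $\mathbb Ef(U+t_0)=\mathbb Ef(U)$ and $\mathbb E\tilde\xi=0$. This gives $\mathbb Ef(U+T)\ge\mathbb Ef(U)+\mathbb E\tilde\xi\tilde T$. Adding $\mathbb E\Psi(T)=\mathbb E\Psi(\tilde T)$, and bounding $\Psi(\tilde T)+\tilde\xi\tilde T$ below by its minimum over $\mathcal T$, proves (2).

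Now restrict $v$ to a finite set $\mathcal V\ni0$. For $j=1,\dots,m$ in turn, condition on all the variables except $U_j$ and apply (2). Here $\Psi(t)$ is the minimum of the other terms over those $v\in\mathcal V$ with $\langle a_j,v\rangle=t$. With $\xi_j=f_j'(U_j)$, we obtain
$$\begin{aligned}
\mathbb E\min_{v\in\mathcal V}\Big[\|v\|^2+\sum_jf_j(U_j+\langle a_j,v\rangle)\Big]
&\ge\sum_j\mathbb Ef_j(U_j)+\mathbb E\min_{v\in\mathcal V}\Big[\|v\|^2+\Big\langle\sum_j\xi_ja_j,v\Big\rangle\Big]\\
&\ge\sum_j\mathbb Ef_j(U_j)-\frac14\mathbb E\Big\|\sum_j\xi_ja_j\Big\|^2.
\end{aligned}$$
The $\xi_j$ are independent and centered, so the last expectation equals $\sum_j\|a_j\|^2\mathbb E\xi_j^2$. Finally, let $\mathcal V$ increase to a dense subset of $\mathbb R^n$ and use bounded convergence. ∎

### A.2 A certificate for every periodic codebook

For a $\tau$-periodic Lipschitz function $f$, write
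$$\operatorname{val}(f)=\frac1\tau\int_0^\tau\Big(f-\frac{f'^2}4\Big).$$

**Lemma 8.** *Let $\mathcal C\subset\mathbb R$ be nonempty, locally finite and $\tau$-periodic, with a $\tau$-periodic cost $c:\mathcal C\to\mathbb R$. Put $F(x)=\min_{y\in\mathcal C}[(x-y)^2+c(y)]$. There is a $\tau$-periodic, $\tau$-Lipschitz function $f$ such that*
$$f\le c\ \text{ on }\mathcal C,\qquad\min c\le f\le\max F,\qquad\operatorname{val}(f)\ge\sum_i\frac{\ell_i}\tau\Big(\frac{\ell_i^2}{12}+c(y_i)\Big).$$
*Here the $y_i$ are some points of $\mathcal C$, distinct modulo $\tau$, and the $\ell_i$ are positive numbers with sum $\tau$.*

*Proof.* The function $F(x)-x^2$ is concave and piecewise linear. So there are increasing sequences $y_i\in\mathcal C$ and $\theta_i\in\mathbb R$, both invariant as sets under translation by $\tau$, such that $y_i$ attains the minimum on $[\theta_{i-1},\theta_i]$. Put $c_i=c(y_i)$ and $\ell_i=\theta_i-\theta_{i-1}$. Define
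$$f(x)=F(\theta_i)-(x-\theta_i)^2\qquad\text{for }x\in[y_i,y_{i+1}].$$

Both $y_i$ and $y_{i+1}$ attain $F(\theta_i)$, so $f$ is continuous and $f(y_i)=c_i$. The definition of $F$ gives $f\le c$ on $\mathcal C$. Clearly $f\le\max F$, and concavity on each piece gives $f\ge\min c$.

The derivative $f'$ has slope $-2$ on each piece and jumps upward between pieces. Its integral over any period is zero. Integrating over $[x,x+\tau]$ gives $f'(x)\le\tau$, and integrating over $[x-\tau,x]$ gives $f'(x)\ge-\tau$.

Let $\alpha_i=\theta_i-y_i$ and $\beta_i=y_{i+1}-\theta_i$, so that $F(\theta_i)=c_i+\alpha_i^2=c_{i+1}+\beta_i^2$. Then
$$\int_{y_i}^{y_{i+1}}\Big(f-\frac{f'^2}4\Big)=\alpha_ic_i+\beta_ic_{i+1}+\frac{\alpha_i^3+\beta_i^3}3.$$
Sum over a period and group $\beta_{i-1}$ with $\alpha_i$. We have $\beta_{i-1}+\alpha_i=\ell_i>0$, and hence $\beta_{i-1}^3+\alpha_i^3\ge\ell_i^3/4$. This gives the last claim. ∎

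### A.3 Proof of Theorem 5

The upper bounds are classical. For a standard normal variable, the uniform quantizer with step $\Delta\to0$ has entropy $h_\varphi-\log\Delta+o(1)$ and distortion $(1+o(1))\Delta^2/12$ (Gish and Pierce, 1968). The best $N$-level quantizer has distortion $(1+o(1))(\int\varphi^{1/3})^3/(12N^2)$ (Graf and Luschgy, 2000, Theorem 6.2), and $(\int\varphi^{1/3})^3=6\sqrt3\pi$. We prove the lower bounds.

**Step 0: Reductions.** For a scheme with distortion $D$, put $L=\frac12\log(1/D)$. By (1), a scheme without a seed satisfies $nR\ge H(z)\ge nL$.

*We may assume there is no seed.* For $N$ levels this follows by conditioning on the seed. For entropy coding, suppose that every seedless scheme with distortion at most $D_0$ satisfies $R\ge L+c_0$, where $c_0>0$. Apply this, or $R\ge L$, to each value of the seed. Jensen's and Markov's inequalities then give $R\ge L+c_0(1-D/D_0)$ for the seeded scheme.

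*We may assume that $z$ takes finitely many values and $V$ is invertible.* Replace $z$ by a fixed value whenever it falls outside a large finite set. Each entropy grows by at most the entropy of that event, and the increase in distortion tends to zero as the set grows. Then perturb $V$ slightly.

Both constants in the theorem are smaller than $e^2$. So it suffices to consider a sequence of schemes with $D\to0$ and $R\le L+1$, and to prove
$$R\ge L+\tfrac12\log\frac{\pi e}6-o(1),\qquad\text{and, for $N$ levels,}\quad N^2D\ge\frac{\sqrt3\pi}2-o(1).\tag{3}$$
All asymptotic notation refers to this sequence, and all estimates are uniform in $n$. Note that
$$\sum_jH(z_j)-H(z)\le n.\tag{4}$$

Set
$$M=2\lceil L^2\rceil,\qquad T=\lceil\log L\rceil,\qquad\eta^2=4M^TD,\qquad s=L\eta,$$
$$\Delta=\sqrt{12D},\qquad\tau=\Delta\lceil Ls/\Delta\rceil,\qquad\varepsilon=\frac D{L\tau}.$$
Each of $\eta,s,\tau,\varepsilon$ equals $\sqrt D\exp(O(\log^2L))$ and tends to zero. Also $\varepsilon+\eta+s=O(\tau/L)$. Taking a direct sum of independent copies of the scheme changes none of $R$, $D$ and $N$. So we may assume that $M^{T+1}$ divides $n$.

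**Step 1: Revealing a few coordinates.** Write $\hat w=Vz$ and $e=\hat w-w$. Let $x_1,\dots,x_n$ be the rows of $V^{-1}$, so that $z_j=\langle x_j,\hat w\rangle$.

Let $H_k$ be the average of $H(z_j\mid z_A)$ over sets $A$ of size $k$ and indices $j\notin A$. This sequence is nonincreasing, with $H_0=R$ and $\sum_{k<n}H_k=H(z)$. Put $k_i=nM^{-i}$. By (4), $H_0-H_{k_1}\le n/(n-k_1)\le2$. Hence some $i\in\{1,\dots,T\}$ satisfies
$$H_{k_{i+1}}-H_{k_i}\le2/T.\tag{5}$$

Fix this $i$. Choose $k$ uniformly from $\{k_i/2,\dots,k_i-1\}$, then a uniform set $A$ of size $k$, then a uniform index $j\notin A$. We write $\operatorname{Av}$ for the average over these choices. Expectations and entropies are computed with the choices held fixed.

Let $S=z_A$ and $m=n-k=(1-o(1))n$. For $j\notin A$, let $a_j$ be the unit vector along the component of $x_j$ orthogonal to $\{x_l:l\in A\}$. Put
$$y_j=\langle a_j,\hat w\rangle,\qquad Y_j=y_j+s\nu_j,$$
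where the $\nu_j$ are fresh independent standard normal variables. Given $S$, the variable $y_j$ is an invertible affine function of $z_j$. Let $W$ be the $n\times m$ matrix with columns $a_j$, and let $G=W^\top W$.

**Step 2: Three properties of the remaining coordinates.** We show that
$$\operatorname{Av}\mathbb E\langle a_j,e\rangle^2\le\eta^2,\tag{6}$$
$$\operatorname{Av}h(Y_j\mid S)\ge h_\varphi-o(1),\tag{7}$$
$$\operatorname{Av}\frac1m\#\{\text{eigenvalues of $G$ that are at most }\sqrt D\}=O(1/L).\tag{8}$$

*Proof of (6).* Generate $A$ and $j$ as the first $k$ elements and the next element of a random permutation. For a fixed permutation, the vectors $a_j$ obtained as $k$ varies are orthonormal. The average is therefore at most $nD/(k_i/2)\le\eta^2$.

*Proof of (7).* Let $A'$ be a uniform subset of $A$ of size $k_{i+1}$, and put $B=(A\setminus A')\cup\{j\}$. Then $q:=|B|\ge k_i/4$. Given $(A',B)$, the index $j$ is uniform in $B$.

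Fix $(A',B)$. For $l\in B$, write the component of $x_l$ orthogonal to the other vectors indexed by $A'\cup B$ as $d_l\tilde a_l$, with $d_l>0$ and $\|\tilde a_l\|=1$. Put $\tilde Y_l=z_l/d_l+s\nu_l$. Then $\tilde a_j=a_j$, and $\tilde Y_j-Y_j$ is a function of $S$.

The vector $\hat w-\sum_{l\in B}(z_l/d_l)\tilde a_l$ has inner product zero with $x_l$ for $l\in B$, and inner product $z_l$ with $x_l$ for $l\in A'$. Its projection onto the span of all these $x_l$ is therefore a function of $z_{A'}$. Let $\Pi$ be the orthogonal projection onto the $q$-dimensional span of the $\tilde a_l$. It follows that from $(z_{A'},\tilde Y_B)$ we can compute
$$\Pi\hat w+s\sum_{l\in B}\nu_l\tilde a_l.$$
This estimates $\Pi w$ with mean squared error at most $nD+qs^2\le q(\eta^2+s^2)$. By (1),
$$\frac q2\log\frac1{\eta^2+s^2}\le I(w;z_{A'},\tilde Y_B)\le H(z_{A'})+\sum_{l\in B}\big[h(\tilde Y_l\mid z_{A'})-h_\varphi-\log s\big].$$

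Divide by $q$ and average. Since $\operatorname{Av}[H(z_{A'})/q]\le4R/M=o(1)$ and $\eta/s\to0$, we get $\operatorname{Av}h(\tilde Y_j\mid z_{A'})\ge h_\varphi-o(1)$. By data processing,
$$h(Y_j\mid S)=h(\tilde Y_j\mid z_A)\ge h(\tilde Y_j\mid z_{A'})-I(z_j;z_A\mid z_{A'}).$$
The last term has average at most $2/T$ by (5). This proves (7).

*Proof of (8).* Given $S$, the $Y_j$ are obtained from the $z_j$ through independent channels. Data processing and (4) give
$$\sum_{j\notin A}h(Y_j\mid S)-h(Y\mid S)\le\sum_{j\notin A}H(z_j\mid S)-H(z\mid S)\le n.$$
Let $\Sigma=\mathbb Eee^\top$. Then $\mathbb EYY^\top\preceq2(G+s^2I+W^\top\Sigma W)$. Since $W(G+s^2I)^{-1}W^\top\preceq I$, concavity of $\log\det$ yields
$$2h(Y\mid S)\le m\log(4\pi e)+\log\det(G+s^2I)+\operatorname{tr}\Sigma.$$
Here $\operatorname{tr}\Sigma=nD$. Together with (7), these inequalities show that $\operatorname{Av}\frac1m\log\det(G+s^2I)\ge-O(1)$.

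Because $\operatorname{tr}G=m$, the positive terms of this normalized log-determinant sum to $O(1)$. For large $L$ we have $s^2\le\sqrt D$, so each eigenvalue counted in (8) contributes at most $-(L-\log2)/m$. This proves (8).

**Step 3: Nearly uniform offsets.** Let $g_j=\langle a_j,w\rangle+\varepsilon\nu'_j$, with fresh independent standard normal variables $\nu'_j$. Let the $o_j$ be uniform on $[0,\tau)$, independent of each other and of everything else. Write $\lfloor x\rfloor_j$ for the largest point of $o_j+\tau\mathbb Z$ not exceeding $x$, and put
$$b_j=\lfloor g_j\rfloor_j,\qquad r_j=(g_j-b_j)/\tau.$$

If $(X,X')$ is independent of $o_j$, then $\mathbb E|\lfloor X\rfloor_j-\lfloor X'\rfloor_j|=\mathbb E|X-X'|$. So (6) gives
$$\operatorname{Av}\mathbb E\frac{|b_j-\lfloor y_j\rfloor_j|+|b_j-\lfloor Y_j\rfloor_j|}\tau=O(1/L).\tag{9}$$

The vector $r$ is uniform on $[0,1)^m$ and independent of $g$, and $b=g-\tau r$. Let $K=I(r;b,S)$, and let $\gamma_1,\dots,\gamma_m$ be the eigenvalues of $G$. Since $g\sim\mathcal N(0,G+\varepsilon^2I)$,
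$$K\le H(S)+h(b)-h(g)\le H(S)+\frac12\sum_l\log\Big(1+\frac{\tau^2}{12(\gamma_l+\varepsilon^2)}\Big).$$
Every summand is $O(\log^2L)$. Those with $\gamma_l>\sqrt D$ are at most $\tau^2/\sqrt D=o(1/L)$. Also $\operatorname{Av}[H(S)/m]=O(R/M)=O(1/L)$. By (8),
$$\operatorname{Av}[K/m]=O(L^{-1}\log^2L).\tag{10}$$

Now let each $f_j$ be a $\tau$-periodic, $\tau$-Lipschitz function chosen as a function of $(S,b_j)$. Suppose that $\max f_j-\min f_j\le\Omega$, where $\Omega=O(D\log^2L)$ is deterministic. We claim that
$$D+\operatorname{Av}\mathbb Ef_j(y_j)\ \ge\ \operatorname{Av}\mathbb E\operatorname{val}(f_j)-o(D).\tag{11}$$

To prove this, fix $(S,b)$ and define, for $u\in[0,1)^m$,
$$\Phi(u)=\inf_v\Big[\|v\|^2+\sum_{j\notin A}f_j(b_j+\tau u_j+\langle a_j,v\rangle)\Big].$$
By Lemma 2, the mean of $\Phi$ under the uniform law is at least $\sum_j\operatorname{val}(f_j)$.

Changing one coordinate changes $\Phi$ by at most $\Omega$. Under the uniform law, $\Phi$ is therefore subgaussian with variance proxy $m\Omega^2/4$. By the transportation lemma, a law at relative entropy $\delta$ from the uniform one lowers its mean by at most $\Omega\sqrt{m\delta/2}$ (Boucheron et al., 2013, Chapters 4 and 6). For the conditional law of $r$ given $(S,b)$, the mean of this relative entropy is $K$. Hence
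$$\mathbb E\Phi(r)\ge\sum_j\mathbb E\operatorname{val}(f_j)-\Omega\sqrt{mK/2}.$$

On the other hand, the choice $v=e$ makes the argument of $f_j$ equal to $y_j+\varepsilon\nu'_j$. Thus
$$\mathbb E\Phi(r)\le nD+\sum_j\mathbb Ef_j(y_j)+m\tau\varepsilon.$$
Divide by $m$ and average. We have $\tau\varepsilon=D/L$, and (10) gives $\Omega\operatorname{Av}\sqrt{K/m}=O(DL^{-1/2}\log^3L)$. This proves (11).

**Step 4: Entropy coding.** The variable $o_j$ is independent of $(y_j,S)$ and is determined by $b_j$. Therefore
$$H(z_j)\ge H(y_j\mid S,o_j)=H(y_j\mid S,b_j)+H(b_j\mid S,o_j)-H(b_j\mid y_j,S,o_j).$$
The largest entropy of an integer variable with mean absolute value at most $p$ is concave in $p$ and tends to zero with $p$. By (9), both $b_j-\lfloor y_j\rfloor_j$ and $b_j-\lfloor Y_j\rfloor_j$ have average entropy $o(1)$. Moreover, $H(\lfloor Y_j\rfloor_j\mid S,o_j)\ge h(Y_j\mid S)-\log\tau$. Using (7) and $\operatorname{Av}H(z_j)=R$, we obtain
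$$R\ge\operatorname{Av}H(y_j\mid S,b_j)+h_\varphi-\log\tau-o(1).\tag{12}$$

Put $\lambda=2D$ and $\Lambda=\log(\tau/\Delta)$. Then $\Lambda\to\infty$ and $\Lambda=O(\log^2L)$. Let $p$ be the conditional mass function of $y_j$ given $(S,b_j)$. Form a periodic codebook from two kinds of points:

- each atom $y$ of $p$ and its translates by $\tau\mathbb Z$, with cost $\lambda(-\log p(y)-\Lambda)$;
- the points of $\Delta\mathbb Z$, with cost $\lambda\Lambda$.

When points coincide, keep the smallest cost. Let $f_j$ be the function given by Lemma 8. It lies between $-\lambda\Lambda$ and $\lambda\Lambda+\Delta^2/4$, so (11) applies. It also satisfies
$$\mathbb Ef_j(y_j)\le\lambda\big(H(y_j\mid S,b_j)-\Lambda\big).$$

Over one period, the sum of $e^{-\text{cost}/\lambda}$ is at most $e^\Lambda+1$. Lemma 8 and Gibbs' inequality give
$$\operatorname{val}(f_j)\ge\sum_l\frac{\ell_l}\tau\Big(\frac{\ell_l^2}{12}+\lambda\log\frac\Delta{\ell_l}\Big)-\lambda e^{-\Lambda}\ge D-\lambda e^{-\Lambda},$$
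because the expression in parentheses is minimized at $\ell_l=\sqrt{6\lambda}=\Delta$.

Substituting into (11) shows that $\operatorname{Av}H(y_j\mid S,b_j)\ge\Lambda-o(1)$. By (12),
$$R\ge h_\varphi-\log\Delta-o(1)=L+\tfrac12\log\frac{\pi e}6-o(1).$$
This is the first part of (3).

**Step 5: Fixed-length codes.** Suppose the scheme has $N$ levels. Then $N^2D\ge1$ by (1), and so $N\tau\to\infty$. Fix $\alpha,\beta>0$ and put $N_0=\lceil\alpha N\tau\rceil$.

Given $S$, the variable $y_j$ has at most $N$ possible values. For a cell $J$ of the grid $o_j+\tau\mathbb Z$, let $N_J$ be the number of these values in $J$. Take the values in the cell $[b_j,b_j+\tau)$, add $N_0$ equally spaced points, and extend periodically with all costs zero. Lemma 8 gives a function $f_j$ with
$$0\le f_j\le(\tau/N_0)^2\le D/\alpha^2.$$
It vanishes at $y_j$ whenever $\lfloor y_j\rfloor_j=b_j$. By (9), $\operatorname{Av}\mathbb Ef_j(y_j)=o(D)$. By Lemma 8 and convexity, $\operatorname{val}(f_j)$ is at least the value at the cell $[b_j,b_j+\tau)$ of
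$$\psi(J)=\frac{\tau^2}{12(N_J+N_0)^2}\le\frac D{\alpha^2}.$$

By (6), $\operatorname{Av}\mathbb EY_j^2\le1+o(1)$. Together with (7), this shows that the average relative entropy of the law of $Y_j$ given $S$ from $\mathcal N(0,1)$ is $o(1)$. Pinsker's inequality and (9) now apply. Given $(S,o_j)$, the law of the cell $[b_j,b_j+\tau)$ is within average total variation $o(1)$ of the law with masses $\pi_J=\int_J\varphi$. So (11) yields
$$D\ge\operatorname{Av}\mathbb E\sum_J\pi_J\psi(J)-o(D).$$

Keep only the cells that meet $[-\beta,\beta]$. For these cells, $\sum_J(N_J+N_0)\le N(1+2\alpha\beta+o(1))$. Two applications of Hölder's inequality give
$$\sum_J\pi_J\psi(J)\ \ge\ \frac{\big(\sum_J\pi_J^{1/3}\tau^{2/3}\big)^3}{12\big(\sum_J(N_J+N_0)\big)^2}\ \ge\ \frac{\big(\int_{-\beta}^\beta\varphi^{1/3}\big)^3}{12N^2(1+2\alpha\beta+o(1))^2}.$$
Take the limit along the sequence, then let $\alpha\to0$, and then let $\beta\to\infty$. We obtain $\liminf N^2D\ge\sqrt3\pi/2$, which is the second part of (3).

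Finally, $D(I_n,R)\ge D_{\rm ent}(R)$ gives $c(I_n)\ge\pi e/6$ for every $n$. This matches the upper bound in Section 2.2. ∎
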